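# Outage Capacity of Discrete Memoryless Channels That Cannot Be Learned Within a Block

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimation-induced outage capacity of Piantanida, Matz and Duhamel is defined in a limit where the receiver has time to learn the channel. We determine the outage rate at blocklength $n$ without this assumption. The input alphabet is fixed, and the output alphabet may have any finite size, even larger than $n$. Mutual information is replaced by an explicit Poisson functional $I_n$. With $O(n)$ training symbols, the resulting rate is achievable for every prior. A strong converse holds for every prior that is invariant under renaming of the output letters. Under a random renaming, even full output feedback does not allow a rate above $C_n(W)=\max_P I_n(P,W)$. We then find the training needed to approach $C_n(W)$ on all channels at once. Any fixed gap is reached in polynomial time with a bounded number of feedback bits and $N$ pilots per input, provided $n/\log n\ll N\ll n$. With $O(n/\log n)$ pilots, every scheme that fixes its rate after training leaves a positive gap.

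## 1. Introduction

Channel estimation errors matter most when the coherence time is too short for the number of unknown parameters. A receiver with $r$ one-bit converters, for example, has $2^r$ output letters. Without a trusted physical model, it has to learn what each letter means from a block in which the letter may occur only once or twice. We ask what rate can then be guaranteed, and how much training and feedback it takes.

We follow the model of Piantanida, Matz and Duhamel [1]. A discrete memoryless channel (DMC) $W$ is drawn from a prior and stays fixed for one block. Training gives an estimate $\hat\theta$, and the code must be reliable with posterior probability $1-\gamma$. The capacity found in [1] is

$$\max_P\ \sup_{\Lambda:\ \Pr(\Lambda|\hat\theta)\ge1-\gamma}\ \inf_{W\in\Lambda}I(P,W).\tag{1}$$

That work is motivated by blocks too short for reliable estimation. However, (1) is a limit of long blocks over a fixed family of channels, and it would not change if the receiver were told $W$. The second-order results [4], [5], [6] also concern fixed families, where the receiver's ignorance costs a vanishing rate. The sample bounds of [7], [8] say when learning succeeds. Large random channels known to the receiver are treated in [9]. We know of no earlier exact rate for DMCs whose output alphabet is too large to be learned.

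We obtain such a rate for a fixed input alphabet. Theorem 2.1 keeps the form of (1) and replaces $I$ by a functional $I_n$ that depends on the blocklength and on the estimate. Its error term does not involve the size of the output alphabet. Its converse requires a symmetry of the posterior, which holds when the names of the output letters carry no prior information. Theorem 2.2 addresses the closing questions of [1], on training, feedback and coding schemes. For schemes that must work on all output alphabets and choose their rate after training, the critical training length is $n/\log n$.

Several tools come from large-alphabet statistics. Profiles and their enumeration are used in [10], [11], their Poisson limit in [12], and optimality up to renaming in [13]. That $N$ samples predict the statistics of about $N\log N$ samples is known from [13], [14]. Our estimator is of the kind used in [14], [15], and our lower bound adapts the generating-function method of [16]. The gap between estimating a limit and achieving it is discussed in [17]. Reusing decoded data as pilots is also a known technique [18].

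Section 2 states the results, Sections 3 and 4 prove them, and Section 5 gives an example. Logarithms are natural.

## 2. Problem Statement and Main Results

### 2.1 Problem Definition

The input alphabet is $\mathscr X=\{1,\dots,k\}$ with $k\ge2$, and the output alphabet $\mathscr Y$ is finite. Both ends know the estimate $\hat\theta$. Let $M^*(n,\epsilon,\gamma|\hat\theta)$ be the largest size of a length-$n$ code whose maximum error probability satisfies

$$\Pr\big(e_{\max}(W)\le\epsilon\,\big|\,\hat\theta\big)\ge1-\gamma .$$

A *labelling* is a map $s:\mathscr Y\to\{1,\dots,S\}$. Let $G_s$ be the group of permutations of $\mathscr Y$ that preserve $s$. A distribution on channels is *$s$-symmetric* if it is invariant under $G_s$. It is *symmetric* if it is invariant under all permutations of $\mathscr Y$. Every distribution is $s$-symmetric when $s$ is injective.

The main example is maximum likelihood estimation from $N$ pilots per input. Label each letter $y$ by the vector $(s_x(y))_x$, where $s_x(y)$ counts the pilots $x$ that produced $y$. The likelihood $\prod_{x,y}W(y|x)^{s_x(y)}$ is $G_s$-invariant. Hence a symmetric prior gives an $s$-symmetric posterior for every outcome of the training. For each integer $r\ge1$, at most $r^k$ labels have all coordinates below $r$, and at most $kN/r$ other labels occur. Thus, for fixed $k$,

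$$S=O\big(1+N^{k/(k+1)}\big).\tag{2}$$

### 2.2 Coding Theorem

For $\mathbf j\in\mathbb N^k$, let $|\mathbf j|=\sum_xj_x$ and let $\binom{|\mathbf j|}{\mathbf j}$ be the multinomial coefficient. Consider a nonnegative array $F(c,\mathbf j)$ indexed by labels $c$ and vectors $\mathbf j\ne\mathbf 0$. Put $F(c,l)=\sum_{|\mathbf j|=l}F(c,\mathbf j)$ and

$$\mathcal H(F)=\sum_{c,\mathbf j}F(c,\mathbf j)\log\left[\binom{|\mathbf j|}{\mathbf j}\frac{F(c,|\mathbf j|)}{F(c,\mathbf j)}\right].$$

With $\mathrm{Poi}(j;\lambda)=e^{-\lambda}\lambda^j/j!$, define

$$\Phi(c,\mathbf j)=\sum_{y:\,s(y)=c}\ \prod_x\mathrm{Poi}\big(j_x;\,nP(x)W(y|x)\big),\qquad I_n(P,W|s)=H(P)-\frac{\mathcal H(\Phi)}n.\tag{3}$$

Finally, with the maximum taken over types of length $n$, let

$$\mathscr C_n(\gamma)=\max_P\ \sup_{\Lambda:\ \Pr(\Lambda|\hat\theta)\ge1-\gamma}\ \inf_{W\in\Lambda}I_n(P,W|s),$$

and $\mathscr C_n(\gamma)=\infty$ for $\gamma\ge1$.

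**Theorem 2.1.** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, $\eta_n=e^{-n^{1/4}}$, $2\eta_n\le\epsilon<1$ and $0\le\gamma<1$. Suppose that $\Delta=(S/n)^{1/(k+1)}\le1/2$. Then, for every output alphabet and every posterior,*

$$\tfrac1n\log M^*(n,\epsilon,\gamma|\hat\theta)\ \ge\ \mathscr C_n(\gamma)-15\Delta .$$

*If the posterior is $s$-symmetric, then also*

$$\tfrac1n\log M^*(n,\epsilon,\gamma|\hat\theta)\ \le\ \mathscr C_n\Big(\gamma+\frac{2\eta_n}{1-\epsilon}\Big)+15\Delta .$$

By (2), $\Delta\to0$ when $k$ is fixed and $N=O(n)$. A cost constraint on each codeword only restricts the types in the maximum. The converse needs some hypothesis, since a point-mass posterior allows the Shannon capacity. Averaging a posterior over $G_s$ leaves $\mathscr C_n$ unchanged, so $s$-symmetric posteriors are the least favorable ones.

To interpret (3), write $PW$ for the output distribution and $\pi_y$ for the posterior of the input given the output $y$. Given $(c,l)$, draw a letter $Y$ of label $c$ with probability proportional to $\mathrm{Poi}(l;nPW(y))$. Then draw $X_1,\dots,X_l$ independently from $\pi_Y$. Their count vector has law $\Phi(c,\mathbf j)/\Phi(c,l)$, so

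$$\mathcal H(\Phi)=\sum_{c,l}\Phi(c,l)\,H(X_1,\dots,X_l\,|\,c,l).\tag{4}$$

This is the uncertainty about the inputs behind a letter of which only the label and the number of occurrences are known.

Conditioning also on $Y$ turns (4) into $nH(X|Y)$. It lowers each entropy by at most $(k-1)\log(l+1)$, since the count vector is sufficient for $Y$. Jensen's inequality then gives

$$0\le I(P,W)-I_n(P,W|s)\le\frac{(k-1)|\mathscr Y|}{n}\log\Big(1+\frac n{|\mathscr Y|}\Big).$$

Also $I_n=I$ when $s$ is injective. Thus the theorem returns (1), up to the stated shift in $\gamma$, when $|\mathscr Y|=o(n)$.

### 2.3 Training and Feedback

We now count the training as part of the block. Write $I_n(P,W)$ for (3) with constant $s$, and let

$$C_n(W)=\max_PI_n(P,W),$$

where $P$ ranges over all input distributions.

In a *scheme*, the transmitter holds an infinite sequence of fair bits and uses the channel $n$ times. It may observe all past outputs, and randomization is allowed. The receiver then outputs a finite bit string. The *delivered rate* $\rho$ is $n^{-1}\log2$ times the length of this string if it is a prefix of the message, and zero otherwise.

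An *$(N,B)$-scheme* is a scheme of the following form. Each input is sent $N$ times. The receiver then returns $B$ bits. These select a block code, including its rate, for the remaining $n-kN$ symbols.

**Theorem 2.2.** *Fix $k\ge2$.*

*1) Converse. Let the output letters of any channel $W$ be renamed by a uniformly random permutation unknown to both ends. For $n$ large enough, depending only on $k$, every scheme satisfies*

$$\Pr\big(\rho>C_n(W)+15n^{-1/(k+1)}\big)\le2(n+1)^k\eta_n .$$

*2) Sufficient training. For every $\delta>0$ there is a constant $B$ such that, whenever $N/n\to0$ and $(N\log n)/n\to\infty$, there are $(N,B)$-schemes with*

$$\sup_W\ \Pr\big(\rho<C_n(W)-\delta\big)\to0 .$$

*The supremum is over all channels with finite output alphabets. The schemes run in time polynomial in $n$, counting a comparison of two output letters as one step.*

*3) Necessary training. For every $\beta>0$ there is $\delta>0$ such that all $(N,B)$-schemes with $N\le\beta n/\log n$, even with unlimited $B$, satisfy*

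$$\liminf_{n\to\infty}\ \sup_W\ \Pr\big(\rho<C_n(W)-\delta\big)\ge\tfrac12 .$$

*Output alphabets of size $O(n)$ suffice here.*

This determines the mean outage rate, which is the performance measure of [1].

**Corollary 2.3.** *Fix $k$ and $0<\epsilon,\gamma<1$, and let $N$ be as in part 2. Uniformly over output alphabets and symmetric priors,*

$$E\Big[\tfrac1n\log M^*(n-kN,\epsilon,\gamma|\hat\theta)\Big]=E\,C_n(W)+o(1).$$

## 3. Proof of the Coding Theorem

There are too many joint types for the usual argument [2], [3], so we group them into profiles. Throughout this section, $\Delta\le1/2$ implies $k\le\log_2n$, and $n\Delta\ge n^{2/3}$.

### 3.1 Profiles

In a pair $(\mathbf x,\mathbf y)$ of length $n$, the *count vector* of a letter $y$ records how often each input occurs together with $y$. The *profile* $F(c,\mathbf j)$ of the pair is the number of letters with label $c$ and count vector $\mathbf j\ne\mathbf 0$. The *$F$-shell* of $\mathbf x$ is the set of $\mathbf y$ that give the profile $F$. The next two lemmas are proved in the Appendix.

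**Lemma 3.1.** *There are at most $e^{4n\Delta}$ profiles. If $F$ is the profile of some pair with output $\mathbf y$, then the number of $\mathbf x$ having profile $F$ with $\mathbf y$ lies between $e^{\mathcal H(F)-4n\Delta}$ and $e^{\mathcal H(F)}$.*

**Lemma 3.2.** *Let a word of type $P$ be sent over any channel $W$. For $n\ge n_0$, the resulting profile satisfies $|\mathcal H(F)-\mathcal H(\Phi)|\le6n\Delta$ with probability at least $1-\eta_n$.*

We call such profiles *typical*. Let $\bar W^n(\mathbf y|\mathbf x)$ be the average of $W^n(\sigma\mathbf y|\mathbf x)$ over $\sigma\in G_s$. The profile has the same law under $\bar W^n$ as under $W^n$. Two pairs with the same profile differ by a permutation of time and an element of $G_s$. Hence $\bar W^n(\cdot|\mathbf x)$ is constant on each shell.

### 3.2 Direct Part

**Lemma 3.3.** *For every type $P$ and every $R$ there is a code with codewords of type $P$ and rate at least $R-15\Delta$, such that $e_{\max}(W)\le2\eta_n$ for all $W$ with $I_n(P,W|s)\ge R$.*

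*Proof:* We may assume $R>15\Delta$. Say that $\mathbf x$ *fits* $\mathbf y$ if their profile satisfies $\mathcal H(F)\le n(H(P)-R+6\Delta)$. The decoder looks for a unique codeword that fits. If $I_n(P,W|s)\ge R$, the transmitted word fits with probability at least $1-\eta_n$.

The type class $T_P$ has at least $(n+1)^{-k}e^{nH(P)}$ elements. By Lemma 3.1, a uniform word of $T_P$ therefore fits a given $\mathbf y$ with probability at most $(n+1)^ke^{-nR+10n\Delta}$.

Draw $2M$ such words independently, where $M=\lceil e^{n(R-15\Delta)}\rceil$. Let $e_i(F)$ be the fraction of the $F$-shell of word $i$ that some other word fits. Then

$$E\sum_Fe_i(F)\le e^{4n\Delta}\cdot2M(n+1)^ke^{-nR+10n\Delta}\le4(n+1)^ke^{-n\Delta}\le\eta_n/2 .$$

In some realization, $M$ of the words have $\sum_Fe_i(F)\le\eta_n$. Keep these words.

The decoder is $G_s$-invariant, so its error probabilities are the same under $W^n$ and $\bar W^n$. Since $\bar W^n$ is constant on shells, a wrong word fits with probability at most $\max_Fe_i(F)\le\eta_n$. ∎

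Take $R=\mathscr C_n(\gamma)$ and a maximizing $P$. Then $\Pr(I_n(P,W|s)\ge R\,|\,\hat\theta)\ge1-\gamma$, and the lower bound follows.

### 3.3 Converse Part

**Lemma 3.4.** *There is a measure $Q$ on $\mathscr Y^n$, of mass at most one and depending only on $s$, with the following property. For every $W$, every $\mathbf x$ of type $P$ and every $\mathbf y$ giving a typical profile,*

$$\bar W^n(\mathbf y|\mathbf x)\le Q(\mathbf y)\,e^{n(I_n(P,W|s)+14\Delta)} .$$

*Proof:* Let $O(\mathbf y)$ be the orbit of $\mathbf y$ under time permutations and $G_s$. An orbit is determined by its profile with a constant input word, so there are at most $e^{4n\Delta}$ orbits. Put $Q(\mathbf y)=e^{-4n\Delta}/|O(\mathbf y)|$.

Count the pairs with profile $F$ in two ways and use Lemma 3.1. This gives

$$|T_P|\cdot|F\text{-shell of }\mathbf x|\ \ge\ |O(\mathbf y)|\,e^{\mathcal H(F)-4n\Delta}.$$

Now $\bar W^n(\mathbf y|\mathbf x)$ is at most the reciprocal of the size of the shell. Hence it is at most $Q(\mathbf y)e^{nH(P)-\mathcal H(F)+8n\Delta}$, and typicality completes the proof. ∎

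Consider a code of size $M$ that meets the outage constraint. Its decoding sets are disjoint, so one of them, $\mathscr D$, has $Q(\mathscr D)\le1/M$. Let $\mathbf x$ be its codeword and $P$ the type of $\mathbf x$. Set

$$\mathscr B=\big\{W:\ I_n(P,W|s)<\tfrac1n\log M-15\Delta\big\}.$$

For $W\in\mathscr B$, Lemmas 3.2 and 3.4 give $\bar W^n(\mathscr D|\mathbf x)\le\eta_n+e^{-n\Delta}\le2\eta_n$. Both $\mathscr B$ and the posterior are $G_s$-invariant. Therefore

$$(1-\epsilon)\Pr\big(W\in\mathscr B,\ e_{\max}(W)\le\epsilon\,\big|\,\hat\theta\big)\le E\big[1_{\mathscr B}\,\bar W^n(\mathscr D|\mathbf x)\,\big|\,\hat\theta\big]\le2\eta_n .$$

So the complement of $\mathscr B$ has posterior probability at least $1-\gamma-2\eta_n/(1-\epsilon)$. Taking it as $\Lambda$ proves the upper bound of Theorem 2.1. ∎

## 4. Proof of the Training Theorem

In this section $s$ is constant, and we omit the label.

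### 4.1 Converse With Feedback

Condition on the randomness of the scheme. Generate the channel by drawing in advance, for each input $x$, an independent sequence from $W(\cdot|x)$. The $i$th use of $x$ returns the renamed $i$th term.

The final profile depends only on these sequences and on the type of the transmitted word. By Lemma 3.2 and a union bound over types, it is typical except with probability $(n+1)^k\eta_n$.

Given the message, an output $\mathbf y$ has probability $\bar W^n(\mathbf y|\mathbf x)$, where $\mathbf x$ is determined by the message and $\mathbf y$. For typical profiles this is at most $Q(\mathbf y)e^{n(C_n(W)+14\Delta)}$. For a fixed $\mathbf y$, the messages giving $\rho>C_n(W)+15\Delta$ have probability at most $e^{-n(C_n(W)+15\Delta)}$. Summing over $\mathbf y$ gives at most $e^{-n\Delta}\le\eta_n$. This proves part 1. ∎

### 4.2 Sufficient Training

We first write $I_n$ as the area under a learning curve. Let $(X,Y)\sim P\times W$. Given $Y$, let $L-1$ be Poisson with mean $nPW(Y)$, and draw $L-1$ further inputs independently from $\pi_Y$. Reveal each of them independently with probability $u$. Let $\mathbf A_u$ be the count vector of the revealed inputs.

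**Lemma 4.1.** *We have $I_n(P,W)=\int_0^1I(X;\mathbf A_u,L)\,du$, and the integrand is nondecreasing.*

*Proof:* We have $\Pr(Y=y,L=l)=\frac ln\mathrm{Poi}(l;nPW(y))$. Thus $\Pr(L=l)=l\Phi(l)/n$, and given $L=l$ the letter $Y$ has the law used in (4).

Given $L=l$ and $|\mathbf A_u|=i$, the conditional entropy of $X$ given $\mathbf A_u$ is $H(X_{i+1}|X_1,\dots,X_i,l)$. By exchangeability this is nonincreasing in $i$. The number $|\mathbf A_u|$ is binomial with parameters $l-1$ and $u$, which gives the monotonicity. After integration over $u$ it is uniform on $\{0,\dots,l-1\}$. The chain rule and (4) now give $\int_0^1H(X|\mathbf A_u,L)\,du=\mathcal H(\Phi)/n$. ∎

Next we describe what the pilots can predict. Let $\mathcal V=\{v\in\mathbb R_+^k:\sum_xv_x=k\}$. Let $\mathcal F$ be the space of continuous functions $f(\lambda,v)$ on the compact set $[0,\infty]\times\mathcal V$ such that $f(0,\cdot)$ is linear. With $\bar q(y)=k^{-1}\sum_xW(y|x)$, put

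$$\langle f\rangle_W=\sum_{y:\,\bar q(y)>0}\bar q(y)\,f\Big(n\bar q(y),\ \frac{W(y|\cdot)}{\bar q(y)}\Big).$$

**Lemma 4.2.** *Let $f\in\mathcal F$ and $\delta>0$. If $N\le n$ and $(N\log n)/n\to\infty$, then some randomized polynomial-time statistic $\hat f$ of the pilots satisfies $\sup_W\Pr(|\hat f-\langle f\rangle_W|>\delta)\to0$.*

The proof is in the Appendix. We now build a scheme with gap $11\delta$, which suffices because $\delta$ is arbitrary. Let $K\ge2$ be an integer with $K\ge(\log k)/\delta$.

*Predictors.* For a distribution $\pi$ on $\mathscr X$, let $\tilde\pi=e^{-\delta}\pi+(1-e^{-\delta})/k$. Choose a finite set $\mathcal N$ of positive distributions such that every $\pi$ has a *rounding* $\pi'\in\mathcal N$ with $\pi'\ge e^{-\delta}\pi$.

Fix an integer $J$. A *predictor* $\phi$ assigns a distribution on $\mathscr X$ to each pair $(\mathbf a,l)$ with $|\mathbf a|<l$. For $l\le J$ its value is any element of $\mathcal N$. For $l>J$ its value is $\tilde\pi$, where $\pi=\mathbf a/|\mathbf a|$, or $\pi$ is uniform if $\mathbf a=\mathbf 0$. There are finitely many predictors, and their values are bounded away from zero.

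If $J$ is large enough, depending only on $k,K,\delta$, then for all $P,W,n$ and $u\ge1/K$,

$$\min_\phi E\big[-\log\phi_X(\mathbf A_u,L)\big]\le H(X|\mathbf A_u,L)+2\delta.\tag{5}$$

Indeed, on $\{L\le J\}$ we round the true posterior. Given $Y$ and $L>J$, the frequency vector is close to $\pi_Y$ with high probability. The conditional loss is then at most $H(\pi_Y)+2\delta$, and $H(X|Y,L=l)\le H(X|\mathbf A_u,L=l)$.

For $u=i/K$ with $1\le i<K$, the expectation in (5) equals $\langle\ell_{P,i,\phi}\rangle_W$, where

$$\ell_{P,i,\phi}(\lambda,v)=\sum_xP(x)v_x\,E\big[-\log\phi_x(\mathbf A_u,L)\big].$$

The last expectation is computed for a letter with $nW(y|x)=\lambda v_x$. This function is jointly continuous in $(P,\lambda,v)$, including at $\lambda=\infty$. Where $P\cdot v>0$, continuity at infinity follows from the law of large numbers. Where $P\cdot v=0$, it follows from the bound $\ell=O(P\cdot v)$. The function is linear in $v$ at $\lambda=0$, so it belongs to $\mathcal F$.

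By uniform continuity, there is a finite set $\mathcal P$ of rational distributions such that replacing any $P$ by a suitable member changes every function $H(P)-\ell_{P,i,\phi}$ by at most $\delta$.

*Feedback.* The receiver uses Lemma 4.2 to estimate the finitely many numbers $\langle\ell_{P,i,\phi}\rangle_W$ with $P\in\mathcal P$. From now on we assume that all estimates are within $\delta$, an event whose probability tends to one uniformly in $W$.

The receiver chooses $P$ and $\phi_1,\dots,\phi_{K-1}$ to maximize $K^{-1}\sum_i(H(P)-\hat\ell_i)$, where $\hat\ell_i$ is the estimate for $(P,i,\phi_i)$. This maximum is at least $C_n(W)-5\delta$. The Riemann sum in Lemma 4.1, the set $\mathcal P$ and the estimation each cost $\delta$, and (5) costs $2\delta$.

Let $r_i$ be the largest multiple of $\delta$ not exceeding $\max\{0,H(P)-\hat\ell_i-3\delta\}$. The receiver returns $P,r_1,\dots,r_{K-1}$. This takes a bounded number of bits.

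*Codes.* We use the following standard fact [19]. For every rate below one, there are binary codes of that rate that correct a positive fraction of errors, with polynomial-time construction, encoding and decoding.

Concatenate such a code with an inner code of fixed large length, taken from Lemma 3.3 with output alphabet $\mathcal N$ and injective labelling. We obtain a polynomial-time code of rate at least $r_i-\delta$ whose words have type $P$. By Hoeffding's inequality for the number of inner errors, its maximum error probability is exponentially small, uniformly over DMCs $V:\mathscr X\to\mathcal N$ with $I(P,V)\ge r_i$.

Split $n'=n-kN-O(1)$ channel uses into equal segments numbered $0,\dots,K-1$. Segment $i\ge1$ uses the code above. Segment 0, and any segment with $r_i=0$, carries a fixed word of type $P$. For large $n$, the total rate is at least $C_n(W)-11\delta$.

*Decoding.* The segments are decoded in order. For a position $t$ of segment $i$, let $l_t$ be the number of occurrences of $Y_t$ in all $K$ segments. Let $\mathbf a_t$ be its count vector in the earlier segments. The decoder for segment $i$ receives the roundings $Z_t\in\mathcal N$ of $\phi_i(\mathbf a_t,l_t)$. To bound the probability of a first error, we may compute $\mathbf a_t$ from the true inputs.

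Fix the message, and let $\xi_t=-\log\phi_{i,x_t}(\mathbf a_t,l_t)$. We claim that, uniformly in $W$ and the message,

$$\frac K{n'}\sum_{t\in\text{segment }i}\xi_t-\langle\ell_{P,i,\phi_i}\rangle_W\to0\quad\text{in probability}.\tag{6}$$

Let $\bar\xi(x,y)=E[-\log\phi_{i,x}(\mathbf A_{i/K},L)\,|\,Y=y]$, computed at blocklength $n'$. Call $y$ *light* if $PW(y)\le n^{-3/4}$. Condition on the outputs at two distinct positions $t,t'$ of the segment.

- If $Y_t$ is not light, the law of large numbers gives $\xi_t-\bar\xi(x_t,Y_t)\to0$ in probability.
- The counts of one light letter, or of two distinct light letters, at the remaining positions are within $O(n\cdot n^{-3/2})$ in total variation of the corresponding independent Poisson counts.
- The event that $Y_t$ and $Y_{t'}$ are the same light letter has probability $O(n^{-3/4})$.

The $\xi_t$ are bounded, and $Y_t,Y_{t'}$ are independent. Hence $E\xi_t=E\bar\xi(x_t,Y_t)+o(1)$ and $\mathrm{Cov}(\xi_t,\xi_{t'})=o(1)$. Replacing $n'$ by $n$ changes the mean by $o(1)$, by uniform continuity of $\ell$. This proves (6).

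The empirical conditional entropy of $x_t$ given $Z_t$ is at most the average of $-\log Z_t(x_t)$, and $-\log Z_t(x_t)\le\xi_t+\delta$. By (6), with probability tending to one, the joint type $P\times V$ of $(x_t,Z_t)$ satisfies

$$I(P,V)\ge H(P)-\hat\ell_i-3\delta,$$

and hence $I(P,V)\ge r_i$.

The law of $(Z_t)$ is invariant under the permutations of the segment that fix its codeword. Given the joint type, $(Z_t)$ is therefore uniform on a conditional type class. This uniform law is at most $(n+1)^{k|\mathcal N|}$ times the output law of the DMC $V$ [2]. The exponential error bound absorbs this factor. All segments are thus decoded with maximum error probability tending to zero, which proves part 2. ∎

### 4.3 Necessary Training

We construct two priors whose values of $C_n$ differ and whose pilots look alike.

*A family with explicit $C_n$.* Let $q$ be a distribution on $\{0,\dots,m\}$ with $q_0\ge3/4$. The channel draws $i\sim q$. It outputs $(1,i)$ if the input is 1, and $(2,i)$ otherwise. With $\lambda_i=nq_i/2$, we claim that

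$$C_n(W)=\Big[1-\frac2n\sum_{i=1}^m\big(1-e^{-\lambda_i}\big)\Big]\log2+O(1/n).\tag{7}$$

By (4), merging identical inputs does not change $I_n$. So let $k=2$ and $P=(\frac{1+d}2,\frac{1-d}2)$. The choice $d=0$ attains (7).

For general $d$, put $a_{il}=\mathrm{Poi}(l;\lambda_i(1+d))$ and $b_{il}=\mathrm{Poi}(l;\lambda_i(1-d))$. The binary entropy of $p$ is at least $4p(1-p)\log2$, and $4ab/(a+b)$ is superadditive in $(a,b)$. Hence

$$\mathcal H(\Phi)\ge\log2\,\sum_{i=1}^m\sum_{l\ge1}\frac{4a_{il}b_{il}}{a_{il}+b_{il}} .$$

We have $4ab/(a+b)\ge a+b-2(\sqrt a-\sqrt b)^2$, and

$$\sum_{l\ge0}\sqrt{a_{il}b_{il}}=e^{-\lambda_i(1-\sqrt{1-d^2})}\ge1-\lambda_id^2 .$$

The omitted term $l=0$ is at most $2\sqrt{a_{i0}b_{i0}}=2e^{-\lambda_i}$. The inner sum is therefore at least $2(1-e^{-\lambda_i})-4\lambda_id^2$.

Since $\sum_{i\ge1}\lambda_i\le n/8$, the terms in $d^2$ add at most $d^2/2$ to $I_n$. But $H(P)\le\log2-d^2/2$. This proves (7).

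*The two priors.* Let $\chi\neq0$ be a real even Schwartz function whose Fourier transform $\hat\chi$ is nonnegative and vanishes for $|\omega|\le8\sqrt{k\beta}$. Then $\int\chi=\int t^2\chi(t)\,dt=0$. Scale $\chi$ so that its positive and negative parts are probability densities. Let $\Xi^+$ and $\Xi^-$ be the squares of random variables with these densities. They have a common mean $\nu>0$ and finite moments of all orders. For $\operatorname{Re}z>0$, Parseval's identity gives

$$Ee^{-z\Xi^+}-Ee^{-z\Xi^-}=\frac1{2\sqrt{\pi z}}\int\hat\chi(\omega)\,e^{-\omega^2/(4z)}\,d\omega.\tag{8}$$

Let $m=\lfloor n/(4\nu)\rfloor$. Under the prior $\pm$, draw independent copies $\Xi_1,\dots,\Xi_m$ of $\Xi^\pm$. Take $q$ proportional to the weights $(1,\Xi_1/n,\dots,\Xi_m/n)$, and rename the outputs uniformly at random. The sum of the weights tends to $5/4$, so $q_0\to4/5$. By (7), in probability,

$$C_n(W)\to c^\pm=\Big[1-\frac{1-Ee^{-2\Xi^\pm/5}}{2\nu}\Big]\log2 .$$

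Here $c^-\ge\frac45\log2$, and (8) at $z=2/5$ shows that $c^+>c^-$.

*The pilots.* Put $\tau=2k\beta/\log n$. Consider independent Poisson counts whose means are $\tau n$ times the weights. Their total exceeds $kN$ with probability tending to one. Listing the counted indices in random order gives independent draws from $q$, from which the pilots can be simulated.

The count of index 0 has the same law under both priors. The other $m$ counts are independent mixed Poisson variables with parameter $\tau\Xi^\pm$. Let $d_l$ be the difference of their two probability mass functions.

The series $\sum_ld_lw^l$ equals (8) at $z=\tau(1-w)$. For $|w|=1$ and $w\ne1$ we have $\operatorname{Re}(1/z)=1/(2\tau)$. The series is then $O\big((\tau|1-w|)^{-1/2}n^{-4}\big)$. Integration over the unit circle gives $|d_l|=O(n^{-4}\sqrt{\log n})$, uniformly in $l$. The bounded second moments give $\sum_{l>n}|d_l|=O(n^{-2})$. Thus $m\sum_l|d_l|\to0$, and the two laws of the pilots are $o(1)$ apart in total variation.

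Take $\delta=\frac13\min(c^+-c^-,c^-)$. Let $\mathscr E$ be the event that the selected rate exceeds $(c^++c^-)/2$. Up to events of vanishing probability, the scheme falls short of $C_n(W)-\delta$ in two cases:

- under the prior $+$ when $\mathscr E$ fails;
- under the prior $-$ when $\mathscr E$ occurs, since part 1 then forces $\rho=0$.

The probabilities of these two cases sum to at least $1-o(1)$. This proves part 3. ∎

*Proof of Corollary 2.3:* Let $\hat C$ be the rate selected by the scheme of part 2 with gap $\delta$. By parts 1 and 2, $|\hat C-C_n(W)|\le\delta$ with probability tending to one. Put $R^*=n^{-1}\log M^*(n-kN,\epsilon,\gamma|\hat\theta)$.

Condition on the pilots and the receiver's randomness. By Markov's inequality, outside an event of vanishing probability, all estimates in Section 4.2 are accurate with posterior probability at least $1-\gamma$. Then $R^*\ge\hat C$.

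Conversely, an optimal outage code delivers the rate $R^*-O(1/n)$ with conditional probability at least $(1-\epsilon)(1-\gamma)$. By part 1, $\Pr(R^*>\hat C+2\delta)\to0$. All these rates are bounded and $\delta$ is arbitrary, so the corollary follows. ∎

## 5. Example and Discussion

Let $k=2$ and $n=\alpha|\mathscr Y|$. The output alphabet is split at random into two halves, and each input produces a uniform letter of its own half. Every realization is noiseless, so (1) gives one bit. With equiprobable inputs, (3) gives

$$I_n=1-\frac{1-e^{-\alpha}}\alpha\ \text{ bits}.$$

One bit is lost for each distinct letter received.

For comparison, suppose that a fraction $\tau$ of the block carries balanced pilots, and that the decoder uses each output only through its pilot counts. This covers every metric computed from the estimated column $\hat W(y|\cdot)$. In the limit such a decoder sees an erasure channel, so its best rate over all codes is $(1-\tau)(1-e^{-\alpha\tau})$ bits.

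| $\alpha=n/\lvert\mathscr Y\rvert$ | 0.1 | 1 | 10 | 100 |
|---|---|---|---|---|
| Formula (1) | 1 | 1 | 1 | 1 |
| $I_n$, equiprobable inputs | 0.048 | 0.368 | 0.900 | 0.990 |
| Decoding from the pilot estimate, best $\tau$ | 0.024 | 0.199 | 0.694 | 0.944 |

As $\alpha\to0$, decoding from the pilot estimate spends half of the block on training and obtains half of $I_n$.

With $n/\log n\ll N\ll n$, the pilots in this example miss almost every output letter, and decoding from them gives a vanishing rate. Yet by Theorem 2.2, this much training tells the transmitter which input distribution and rate to use, on every channel.

## 6. Conclusions

For a fixed input alphabet and symmetric priors, we have determined the estimation-induced outage rate for every relation between the blocklength and the number of output letters. The receiver's uncertainty enters through $I_n$. The transmitter's uncertainty can be removed uniformly over channels, by $o(n)$ pilots and one feedback message, exactly when the number of pilots is of larger order than $n/\log n$.

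Two questions remain. Our error term does not vanish for input alphabets of size $\log n$ or more. Also, our polynomial-time scheme uses feedback to set its segment rates, and we do not know an efficient version of the universal code of Lemma 3.3.

## Appendix: Auxiliary Results

Put $t=\Delta/(1-\Delta)\le2\Delta$. For every integer $r\ge1$, convexity gives

$$\sum_{\mathbf j\ne\mathbf 0}e^{-rt|\mathbf j|}\le\Big(1+\frac1{rt}\Big)^k-1\le\frac{(1+1/t)^k}r=\frac{\Delta^{-k}}r .$$

Expanding the logarithm and using $S\Delta^{-k}=n\Delta$, we obtain

$$nt-S\sum_{\mathbf j\ne\mathbf 0}\log\big(1-e^{-t|\mathbf j|}\big)\le2n\Delta+\frac{\pi^2}6n\Delta\le4n\Delta.\tag{9}$$

*Proof of Lemma 3.1:* Every profile satisfies $\sum|\mathbf j|F(c,\mathbf j)=n$. The number of profiles is thus at most $e^{nt}\prod_{c,\mathbf j}(1-e^{-t|\mathbf j|})^{-1}$, and (9) applies.

Given $\mathbf y$, choose first the count vector of each letter and then the order of its inputs. The number of words $\mathbf x$ with profile $F$ is

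$$\prod_{c,l}\frac{F(c,l)!}{\prod_{|\mathbf j|=l}F(c,\mathbf j)!}\ \prod_{c,\mathbf j}\binom{|\mathbf j|}{\mathbf j}^{F(c,\mathbf j)} .$$

Each factor of the first product is the size of a type class. A type class of length $r$ and entropy $H$ has size at most $e^{rH}$, and at least $e^{rH}$ divided by the number of types [2]. The product over $(c,l)$ of these numbers of types is the number of profiles compatible with $\mathbf y$. It is at most $e^{4n\Delta}$. ∎

*Proof of Lemma 3.2:* Write

$$\mathcal H(F)=\sum_{c,\mathbf j}F(c,\mathbf j)\log\binom{|\mathbf j|}{\mathbf j}+\sum_{c,l}F(c,l)\log F(c,l)-\sum_{c,\mathbf j}F(c,\mathbf j)\log F(c,\mathbf j).\tag{10}$$

Adding one pair to a sample of size less than $r$ changes each of the three sums by at most $\log(er)$. Changing one output therefore changes $\mathcal H(F)$ by at most $6\log(en)$. By McDiarmid's inequality,

$$\Pr\big(|\mathcal H(F)-E\mathcal H(F)|>n\Delta\big)\le2\exp\Big(-\frac{n^{1/3}}{18\log^2(en)}\Big)\le\eta_n .$$

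Now use each input $x$ an independent Poisson number of times, with mean $nP(x)$, and let $F'$ be the resulting profile. The two samples can be coupled so that they differ by $T$ additions and deletions, with $ET^2\le kn$. Hence

$$E|\mathcal H(F)-\mathcal H(F')|\le3E\big[T\log(e(n+T))\big]\le3\sqrt{kn}\log(en)+3k\le n\Delta .$$

In the Poisson sample, the count vectors of different letters are independent. Each entry of $F'$ is thus a sum of independent indicators, with mean the corresponding entry of $\Phi$. By Jensen's inequality, entrywise,

$$E\Big[F'\log\frac{F'}\Phi\Big]\le\Phi\log\frac{EF'^2}{\Phi^2}\le\Phi\log\Big(1+\frac1\Phi\Big)\le t|\mathbf j|\Phi-\log\big(1-e^{-t|\mathbf j|}\big).$$

The last step uses $(1+u)\log(1+u)-u\log u\le au-\log(1-e^{-a})$ for $a>0$.

In (10), the first sum is linear and the second is convex, while $\mathcal H$ itself is concave. Therefore

$$0\le\mathcal H(\Phi)-E\mathcal H(F')\le\sum_{c,\mathbf j}E\Big[F'\log\frac{F'}\Phi\Big]\le4n\Delta,$$

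by (9) and $\sum|\mathbf j|\Phi(c,\mathbf j)=n$. Adding the three errors proves the lemma. ∎

*Proof of Lemma 4.2:* For an input distribution $p$, put $q=pW$ and

$$M_p(t)=\sum_yq_ye^{-tq_y}.$$

*Step 1: estimating $M_p$.* Let $N'=N/2$. For each $x$, keep a Poisson number of the pilots $x$, with mean $N'p_x$. Enough pilots are available with probability tending to one, so we may analyze an unlimited supply. The pooled counts $J_y$ are then independent and Poisson, with means $N'q_y$.

For $t\le N'$, put $w=1-t/N'$ and $\hat M_p(t)=N'^{-1}\sum_yJ_yw^{J_y-1}$. This estimate is unbiased. The map $j\mapsto jw^{j-1}$ is 1-Lipschitz on $\mathbb N$, so the variance is at most $1/N'$.

For $t>N'$, put $r=t/N'-1$, $z=r/(r+2)$ and $D=\lfloor\frac14\log_3N'\rfloor$. For $a\ge0$, the Laguerre polynomials satisfy

$$e^{-ra}=(1-z)\sum_{l\ge0}z^lL_l(2a),\qquad|L_l(2a)|\le e^a,\qquad L_l(2a)=\sum_i\binom li(-2)^i\frac{a^i}{i!}.$$

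Keep the terms $l<D$ of the first series, and write the result as $\sum_ic_ia^i/i!$. Then $|c_i|\le3^D$, and $c_i=0$ for $i\ge D$. Put $\hat M_p(t)=N'^{-1}\sum_{y:J_y\ge1}J_yc_{J_y-1}$. Its mean is

$$\sum_yq_ye^{-N'q_y}\sum_ic_i\frac{(N'q_y)^i}{i!}.$$

Its bias is thus at most $z^D\le e^{-DN'/t}$, and its variance is at most $D9^D/N'$.

In both cases,

$$E|\hat M_p(t)-M_p(t)|\le e^{-DN'/t}+\sqrt D\,N'^{-1/4}.\tag{11}$$

By hypothesis, $DN'/n\to\infty$.

*Step 2: two families of estimable functions.* For $0<u\le1$ and finite $\lambda$, define

$$f_{p,u}=(p\cdot v)\big(1-e^{-u\lambda\,p\cdot v}\big),\qquad g_p=\int_0^1\Big(\sum_xp_xf_{e_x,u}-f_{p,u}\Big)\frac{du}u,$$

where $e_x$ is the point mass at $x$. Both functions vanish at $\lambda=0$. As $\lambda\to\infty$, they converge uniformly to $p\cdot v$ and to

$$\sum_xp_xv_x\log v_x-(p\cdot v)\log(p\cdot v),$$

respectively. For the second limit, use that $a\int_0^1(1-e^{-u\lambda a})\,du/u$ is within $1/\lambda$ of $a\log(\lambda a)+a\gamma_E$, where $\gamma_E$ is Euler's constant. So both functions belong to $\mathcal F$. Moreover,

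$$\langle f_{p,u}\rangle_W=1-M_p(un),\qquad\langle g_p\rangle_W=\int_0^n\Big(M_p(t)-\sum_xp_xM_{e_x}(t)\Big)\frac{dt}t .$$

The range $t<1/n$ contributes at most $1/n$ to this integral, since $1-t\le M_p(t)\le1$. The bound (11) tends to zero for $t\le n$, and so does its integral against $dt/t$ over $[1/n,n]$. Both quantities are therefore estimated consistently, uniformly in $W$. The integral can be computed on a grid of polynomial size, because the estimators have polynomially bounded derivatives on each side of $t=N'$.

*Step 3: density.* We know that $\langle v_x\rangle_W=1$. It remains to show that the $f_{p,u}$ and $g_p$ span a dense subspace of the continuous functions vanishing at $\lambda=0$. A finite linear combination then approximates $f$ uniformly within $\delta/2$.

By the Hahn–Banach theorem, it suffices to show that a finite signed measure $\sigma$ on $(0,\infty]\times\mathcal V$ that annihilates them is zero. Let $\sigma_0$ and $\sigma_\infty$ be its parts at finite and infinite $\lambda$. For positive $p$ and $0<u\le1$,

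$$\int(p\cdot v)\,e^{-u\lambda\,p\cdot v}\,d\sigma_0=\int p\cdot v\ d\sigma .$$

The left side is analytic in $u>0$ and tends to zero as $u\to\infty$. Hence both sides vanish for all $u>0$. Integration in $u$ gives

$$\int\lambda^{-1}\big(1-e^{-\lambda\,\mathbf z\cdot v}\big)\,d\sigma_0=0\qquad\text{for all }\mathbf z\in(0,\infty)^k.$$

Applying $\sum_x\partial/\partial z_x$ gives $\int e^{-\mathbf z\cdot\lambda v}d\sigma_0=0$. The map $(\lambda,v)\mapsto\lambda v$ is injective, so $\sigma_0=0$ by uniqueness of the Laplace transform.

Now $\int p\cdot v\,d\sigma_\infty=0$ and $\int g_p\,d\sigma_\infty=0$. Together they show that $\int(\mathbf z\cdot v)\log(\mathbf z\cdot v)\,d\sigma_\infty$ is linear in $\mathbf z\in(0,\infty)^k$. Differentiate at $\mathbf z=(1/k,\dots,1/k)$, where $\mathbf z\cdot v=1$. We find that $\sigma_\infty$ annihilates all monomials of degree at least two. These span the polynomials on $\mathcal V$, so $\sigma_\infty=0$. ∎

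## References

[1] P. Piantanida, G. Matz, and P. Duhamel, "Outage behavior of discrete memoryless channels under channel estimation errors," in *Proc. ISITA*, 2006.

[2] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.

[3] A. Lapidoth and P. Narayan, "Reliable communication under channel uncertainty," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[4] H. Yagi, T. S. Han, and R. Nomura, "First- and second-order coding theorems for mixed memoryless channels with general mixture," arXiv:1501.05887.

[5] W. Yang, G. Durisi, T. Koch, and Y. Polyanskiy, "Quasi-static multiple-antenna fading channels at finite blocklength," arXiv:1311.2012.

[6] M. Hayashi, "Universal channel coding for general output alphabet," arXiv:1502.02218.

[7] J. Liu, W. Zhang, and H. V. Poor, "PAC learnability for reliable communication over discrete memoryless channels," arXiv:2401.13202.

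[8] M. Egger, R. Bitar, A. Wachter-Zeh, D. Gündüz, and N. Weinberger, "Maximal-capacity discrete memoryless channel identification," arXiv:2401.10204.

[9] T. Sutter, D. Sutter, and J. Lygeros, "Capacity of random channels with large alphabets," arXiv:1503.04108.

[10] A. Orlitsky, N. P. Santhanam, and J. Zhang, "Universal compression of memoryless sources over unknown alphabets," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[11] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, and S. Pan, "Competitive closeness testing," in *Proc. COLT*, 2011.

[12] A. B. Wagner, P. Viswanath, and S. R. Kulkarni, "Probability estimation in the rare-events regime," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[13] G. Valiant and P. Valiant, "Instance optimal learning of discrete distributions," in *Proc. STOC*, 2016.

[14] A. Orlitsky, A. T. Suresh, and Y. Wu, "Optimal prediction of the number of unseen species," *Proc. Natl. Acad. Sci. USA*, vol. 113, 2016.

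[15] B. Efron and R. Thisted, "Estimating the number of unseen species: How many words did Shakespeare know?" *Biometrika*, vol. 63, 1976.

[16] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.

[17] J. Jiao, Y. Han, I. Fischer-Hwang, and T. Weissman, "Estimating the fundamental limits is easier than achieving the fundamental limits," arXiv:1707.01203.

[18] T. Li and O. M. Collins, "A successive decoding strategy for channels with memory," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[19] V. Guruswami and P. Indyk, "Linear-time encodable/decodable codes with near-optimal rate," *IEEE Trans. Inf. Theory*, vol. 51, 2005.
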